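# Recommendation systems: the price of locality

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recommendation model of Kumar, Raghavan, Rajagopalan and Tomkins, with two purchases per user and $k$ clusters of items, a benchmark that knows the clusters has worst-case ratio $2/(\sqrt k+1)$. They left open whether it can be matched by a local algorithm, one that reads only the purchases that overlap the user's own.

We answer this question for $n^\gamma$ users drawn from a fixed population, as the number $n$ of items grows. For $\gamma>2$ the benchmark can be matched if the clusters have exactly equal sizes. Any fixed imbalance makes this impossible for large $k$, and imbalance $\sqrt k$ lowers the best ratio to $\Theta(k^{-3/4})$. We determine the best ratio up to absolute constants for every imbalance and every $\gamma>1$ outside a sequence of breakpoints. For algorithms of fixed radius $r\ge2$ we find a jump at $\gamma=1+1/(2r-1)$. Above it the benchmark can be matched. Below it, recommending a random neighbor is optimal up to a factor that tends to one with $k$.

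## 1 Introduction

A simple way to recommend an item is to look at what was bought together with the items the user already owns. Kumar, Raghavan, Rajagopalan and Tomkins [8] studied such rules in a model where the items are the nodes of a graph, the users are its edges, and utility is governed by a hidden partition of the items into $k$ clusters. Their NEIGHBOR algorithm follows one adjacent edge, and earns at least $0.704$ of the optimal utility when $k=2$. Their VOTING algorithm takes a plurality over adjacent edges, and can be misled. To match a *weak benchmark* that knows the clusters, they turned to a global clustering of the graph. They left open whether local information could suffice [8, Section 4].

We show how far local algorithms can be improved. The answer depends on the amount of data, the cluster sizes, and the distance an algorithm may look. For two purchases per user, and in the limit of many items described in Section 2, we obtain:

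1. Bounds, tight up to absolute constants, for algorithms that see the edges incident to the user's items (Section 4). With equal clusters, the best ratio passes through the orders $k^{-3/4},k^{-2/3},k^{-5/8},\ldots$ as the number of users grows from $n$ to $n^2$. With very unequal clusters it stays at order $k^{-3/4}$.
2. The threshold exponent for the number of users at which a larger radius becomes useful (Section 5). Below the threshold NEIGHBOR is asymptotically optimal in $k$. Further below it is exactly optimal, so that no local algorithm improves on the constant $0.704\ldots$ of [8].

The impossibility results cover all randomized local algorithms, even those that know the population and have unlimited computing time.

## 2 The model

**Markets.** A *market* consists of positive rational cluster proportions $w_1,\ldots,w_k$ summing to one, where $k\ge2$, and a distribution over probability vectors $p=\langle p_1,\ldots,p_k\rangle$. Its *imbalance* is $w_{\max}/w_{\min}$.

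The clustering $C:[n]\to[k]$ is uniformly random subject to cluster $c$ having $w_cn$ items. Each user independently draws a vector $p$ and makes two independent purchases. A purchase selects cluster $c$ with probability $p_c$, and then a uniform item of that cluster. Recommending an unpurchased item $y$ has utility $p_{C(y)}$.

We follow one user, the *target*, with purchases $u,v$ in clusters $a,b$. There are $m=\lceil n^\gamma\rceil$ other users, where $\gamma>1$. Their purchases form an undirected multigraph $G$, with loops, of average degree $d=2m/n$. Unless stated otherwise, the market is fixed and $n\to\infty$ through values for which all $w_cn$ are integers. "With high probability" means with probability $1-o(1)$. We ignore the event $u=v$, which has probability $O(1/n)$.

**Local algorithms.** The *view of radius $r$* consists of $u$, $v$, and all edges of $G$ with an endpoint within distance $r-1$ of $\{u,v\}$. An *$r$-local algorithm* receives this view, together with $n$, $m$ and the cluster sizes. It may recommend any item other than $u,v$. The question of [8] concerns $r=1$.

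Let $\Pi(\mathrm{ALG})$ be the target's expected utility, and let $\mathrm{OPT}=\mathbb E\max_cp_c$. Define
$$\rho_r(k,\beta,\gamma)=\sup_{\mathrm{ALG}}\ \inf_{\text{markets}}\ \liminf_{n\to\infty}\frac{\Pi(\mathrm{ALG})}{\mathrm{OPT}},$$
over $r$-local algorithms and markets with $k$ clusters and imbalance at most $\beta$.

**Notation.** Put
$$\pi_a=\mathbb E p_a,\quad M_{ab}=\mathbb E p_ap_b,\quad T_{abc}=\mathbb E p_ap_bp_c,\quad P_{ac}=\frac{M_{ac}}{\pi_a},\quad g_{ab}=\frac{M_{ab}}{w_aw_b}.$$
We use $P_{ac}$ only when $\pi_a>0$. A user buys a given pair $\{x,y\}$ of distinct items with probability $2g_{C(x)C(y)}/n^2$.

Given $(a,b)$, the target's vector $p$, and any other hidden variable used to generate $(a,b)$, is independent of $(C,u,v,G)$. Hence, if $\sigma_{ab}$ is the conditional law of the recommended cluster,
$$\Pi(\mathrm{ALG})=\sum_{a,b,c}T_{abc}\,\sigma_{ab}(c).\tag{1}$$

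Our own algorithms choose an item $y\ne u$ using only $u$ and $G$. If there is no candidate, or if $y=v$, they make an arbitrary recommendation. These events will have probability $o(1)$. Since $\mathbb E[p_c\mid a]=P_{ac}$, their utility is $\mathbb E P_{a,C(y)}+o(1)$.

**Benchmarks.** We recall the analysis of [8, Theorem 1]. Recommending from the cluster of a purchased item earns $V=\sum_aM_{aa}$. Let
$$\psi(x)=x^2+\frac{(1-x)^2}{k-1},\qquad x_\tau=\frac{1+(k-1)\tau}{k}.$$
The function $\psi$ is convex, is increasing on $[1/k,1]$, and satisfies $\psi(x_\tau)=x_{\tau^2}$. Every probability vector has $\|p\|_2^2\ge\psi(p_c)$ for each $c$. By Jensen's inequality,
$$V\ge\psi(\mathrm{OPT})\ge\mathrm{OPT}^2.\tag{2}$$
Minimizing $\psi(x)/x$ gives $V\ge\omega_k\mathrm{OPT}$, where
$$\omega_k=\frac2{\sqrt k+1}.$$

In the *symmetric market* $\mathcal S_\tau$ the clusters are equal. Each user has a uniformly random favorite cluster $z$, and $p_c=\tau\mathbf 1[c=z]+(1-\tau)/k$. Here $\mathrm{OPT}=x_\tau$ and $V=x_{\tau^2}$. By Bayes' rule, $\mathbb E[p_c\mid a,b]$ has a common value $h_{ab}\ge1/k$ for $c\in\{a,b\}$, and is at most $1/k$ for other $c$. Also $\mathbb E h_{ab}=V$. So no algorithm earns more than $V$ in this market, even if it knows $C$.

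Thus $\omega_k$ is the weak benchmark's worst-case ratio, and $\rho_r\le\omega_k$. As in [8, Theorem 15], *matching* the weak benchmark means attaining this ratio.

### 2.1 Related research areas

The closest work is [8], which supplies the model, the symmetric market, NEIGHBOR, and the question. Kleinberg and Sandler [6, 7] give algorithms approaching optimal recommendations in more general models, without a locality restriction.

Barman and Dabeer [2] analyze one local popularity rule for block-constant rating matrices. Their error bound has steps because the largest number of observations of an item is a bounded integer. The same mechanism produces the steps in our Theorem 1.

The graph $G$ is a stochastic block model. The limitations of local algorithms on tree-like neighborhoods in such models are well known; see Kanade, Mossel and Schramm [5] and the tree coupling of Mossel, Neeman and Sly [9]. Theorem 3(iii) applies that principle. Locating the threshold requires more, since below it the view may already contain polynomially many cycles. We control these with the random-cluster expansion of Fortuin and Kasteleyn [4].

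The TWIN algorithm borrows from Abbe and Sandon [1] and Borgs, Chayes, Shah and Yu [3] the idea of comparing nodes through the paths between them. Our paths are arranged to be long while staying in a ball of prescribed radius. Lemma 4 is a standard count of rooted subgraphs, in the spirit of Spencer [10].

### 2.2 Scope of the model

The users in [8] form an arbitrary list, whereas ours are drawn from a population. By averaging, our hard populations also yield hard lists. Our algorithmic guarantees hold for every fixed market, but we claim no rate of convergence uniform over markets. As in Section 4 of [8], we treat two purchases per user. We do not determine the ratio at the breakpoints in $\gamma$.

### 2.3 Main results

Let $\bar\beta=\min\{\beta,\sqrt k\}$, and define
$$R=\begin{cases}\left(k\bar\beta^{\,t-1}\right)^{1/(t+1)}&\text{if }2-\frac1t<\gamma<2-\frac1{t+1}\text{ for an integer }t\ge1,\\[4pt] \bar\beta&\text{if }\gamma>2.\end{cases}$$

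**Theorem 1** *For all $k\ge2$, $\beta\ge1$, and $\gamma$ in these ranges,*
$$\frac1{\sqrt{2kR}}\le\rho_1(k,\beta,\gamma)\le\frac{32}{\sqrt{kR}}.$$

Thus locality costs a factor of order $\sqrt R$. When data are plentiful we also find the leading constant. Put $\kappa(\beta)=2/\beta$ for $1\le\beta\le2$, and $\kappa(\beta)=1/\sqrt{\beta-1}$ for $\beta\ge2$.

**Theorem 2** *Let $\gamma>2$. Then $\rho_1(k,1,\gamma)=\omega_k$ for every $k$. For every fixed $\beta\ge1$,*
$$\lim_{k\to\infty}\sqrt k\,\rho_1(k,\beta,\gamma)=\kappa(\beta).$$

Since $\kappa(\beta)<2$ for $\beta>1$, nearly equal cluster sizes do not suffice to match the benchmark.

For the last result, let
$$\nu_k=\min_{0\le\tau\le1}\frac{1+(k-1)\tau^4}{1+(k-1)\tau}.$$
This will be the ratio of NEIGHBOR. We have $\nu_2=0.704\ldots$ and $\nu_k\sim4(3k)^{-3/4}$.

**Theorem 3** *For all $k\ge2$ and $\beta\ge1$:*

*(i) If $r\ge2$ and $\gamma>1+\frac1{2r-1}$, then $\rho_r(k,\beta,\gamma)=\omega_k$.*

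*(ii) If $r\ge2$ and $1<\gamma<1+\frac1{2r-1}$, then $\nu_k\le\rho_r(k,\beta,\gamma)\le(1+O(k^{-1/2}))\nu_k$. The implied constant depends only on $r$ and $\gamma$.*

*(iii) If $r\ge1$ and $1<\gamma<1+\frac1{2r}$, then $\rho_r(k,\beta,\gamma)=\nu_k$.*

## 3 Two basic estimates

### 3.1 Counting patterns

Fix $C$. A *pattern* $F$ is a loopless multigraph of constant size. Some vertices are *roots*, which are specified distinct items. The others are *free*, and each is assigned a cluster. No edge joins two roots.

A *copy* of $F$ maps the free vertices injectively to non-root items of the assigned clusters. It also maps the edges injectively to users who bought the corresponding pairs. Let $X_F$ count the copies. If $F$ has $f$ free vertices and $e$ edges, its *scale* is $s(F)=n^f(d/n)^e$.

**Lemma 4** *Writing $C(x)$ for the cluster assigned to $x$,*
$$\frac{\mathbb E X_F}{s(F)}=\prod_{x\text{ free}}w_{C(x)}\prod_{xy\in F}g_{C(x)C(y)}+O(1/n).$$
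*If every nonempty set of edges spans a pattern of scale $n^{\Omega(1)}$, then with high probability $X_F/s(F)$ is within $n^{-\Omega(1)}$ of this value.*

**Proof:** The mean follows by summing over potential copies. For the variance, potential copies with disjoint users are independent. Otherwise, let $F'$ be spanned by those edges of the second copy whose users appear in the first. Say it has $f'$ free vertices and $e'$ edges.

Both copies can occur only if each shared user is assigned the same pair in both. Given the first copy, this leaves $O(1)$ choices for the images and users of $F'$, and $O(n^{f-f'}m^{e-e'})$ choices for the rest. Each occurs with conditional probability $O(n^{-2(e-e')})$. Hence
$$\operatorname{Var}X_F=O\Big(\sum_{F'}s(F)^2/s(F')\Big),$$
and Chebyshev's inequality applies. ■

In particular, with high probability there are $d(w_cg_{ac}+o(1))$ non-loop edges from $u$ to cluster $c$.

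### 3.2 The NEIGHBOR algorithm

We use the following form of NEIGHBOR:

> Choose a uniformly random non-loop edge at $u$, and recommend its other endpoint.

**Lemma 5** *For each $a$, NEIGHBOR has conditional utility at least $1/k-o(1)$. Overall it earns at least $\nu_k\mathrm{OPT}-o(1)$. Moreover,*
$$\nu_k\ge\max\left\{k^{-3/4},\ \frac4{4+(3k)^{3/4}}\right\}.$$

**Proof:** The algorithm selects cluster $c$ with probability $P_{ac}+o(1)$. Its limiting conditional utility is therefore $\sum_cP_{ac}^2\ge\psi(P_{aa})\ge1/k$. Since $\sum_a\pi_aP_{aa}=V$, Jensen's inequality and (2) give limiting utility at least $\psi(\psi(\mathrm{OPT}))$. If $\mathrm{OPT}=x_\tau$, this equals $x_{\tau^4}\ge\nu_kx_\tau$.

For the first bound on $\nu_k$, use $\psi(\psi(x))\ge\max\{1/k,x^4\}\ge k^{-3/4}x$. For the second, the arithmetic–geometric mean inequality gives $1+(k-1)\tau^4\ge4\tau((k-1)/27)^{1/4}$. Hence $1/\nu_k\le1+(3k)^{3/4}/4$. ■

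Taking $\tau=(3k)^{-1/4}$ shows that the second bound is asymptotically exact.

## 4 Using the incident edges

We prove Theorem 1 in Sections 4.1 and 4.2, and Theorem 2 in Section 4.3. Two cases of Theorem 1 are immediate. If $\beta\ge\sqrt k$, then $R=\sqrt k$ and Lemma 5 gives the guarantee. If $R<8$, then $\rho_1\le\omega_k$ gives the impossibility bound. So for Theorem 1 we may assume $\beta\le\sqrt k$ in the algorithms, and $R\ge8$ in the constructions.

### 4.1 The case $\gamma>2$: the effect of unequal clusters

Let $X_y$ be the multiplicity of $\{u,y\}$, and put $f_y=nX_y/\sum_{y'\ne u}X_{y'}$ for $y\ne u$. Consider the algorithm PEAK:

> If $w_{\min}\max_yf_y\ge1/k$, recommend an item maximizing $f_y$. Otherwise run NEIGHBOR.

With equal clusters, this simply recommends the item most often bought with $u$.

**Lemma 6** *If $\gamma>2$, then $\Pi(\mathrm{PEAK})\ge\max\{V/\beta,1/k\}-o(1)$.*

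**Proof:** Each $X_y$ is binomial, with mean either zero or $n^{\Omega(1)}$. By Chernoff bounds, with high probability $f_y=P_{a,C(y)}/w_{C(y)}+o(1)$ for all $y$ simultaneously. On this event the first branch earns at least $w_{\min}\max f_y-o(1)$, and the second earns at least $1/k-o(1)$. PEAK chooses the larger guarantee. Finally, $w_{\min}\max f_y\ge P_{aa}/\beta-o(1)$. Average over $a$. ■

By (2), $\max\{V/\beta,1/k\}\ge\mathrm{OPT}/\sqrt{k\beta}$. This is the guarantee required in Theorem 1.

For the converse, observe that multiplicities measure the popularity of an item, whereas utility depends on the popularity of its whole cluster. A small cluster of little value can therefore imitate a large one of great value. Call $c$ and $c'$ *tied for $(a,b)$* if
$$\frac{M_{ac}}{w_c}=\frac{M_{ac'}}{w_{c'}}\qquad\text{and}\qquad\frac{M_{bc}}{w_c}=\frac{M_{bc'}}{w_{c'}}.$$
This partitions the clusters into classes.

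**Lemma 7** *For any 1-local algorithm and any number of users, $\sigma_{ab}$ is within $O(1/n)$ of a mixture of the following laws: fix a class, and choose $c$ in it with probability proportional to $w_c$.*

**Proof:** Condition on $u,v,a,b$ and on the class of every item. Within each class, the items other than $u,v$ are split uniformly among its clusters, subject to their sizes. The probability that a user buys any given pair meeting $\{u,v\}$ does not depend on this split. So the view, and hence the recommendation, is independent of the split. ■

**Lemma 8** *If $8\le R\le\bar\beta$, there is a market of imbalance at most $\beta$ on which every 1-local algorithm has ratio at most $32/\sqrt{kR}+o(1)$, for any number of users.*

**Proof:** Let $K=\lfloor k/3\rfloor$ and $B=\lfloor R/2\rfloor$. Then $K\ge k/4$, $B\le\sqrt K$ and $B-1\ge R/4$. Take three families $A,S,Z$ of $K$ clusters each. Clusters in $A$ are $B$ times as large as all others. Nobody buys from the at most two remaining clusters. Define $x>0$ by
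$$x^2=\frac{B-1}{4(K-1)}.$$
Then $x\le1/2$, $x^2B\le1/4$ and $x^2/B\le1/(2K)$.

Half the users are *fans*. A fan has a uniformly random favorite $z\in A$. It puts mass $x$ on $z$, spreads mass $x/B$ evenly over $S$, and spreads the rest evenly over $Z$. The other users are *browsers*, whose vector is uniform on $A\cup S$.

For $z\in A$ and $c\in S$,
$$2K^2M_{zz}=Kx^2+\frac14,\qquad 2K^2M_{zc}=\frac{x^2}B+\frac14.$$
The choice of $x$ gives $M_{zz}=BM_{zc}$. Only fans buy from $Z$, so also $M_{bz}=BM_{bc}$ for $b\in Z$. Thus, when one purchase lies in $z$ and the other in $z$ or $Z$, the cluster $z$ is tied with every cluster of $S$. By Lemma 7 it is then recommended with probability at most $B/K+o(1)$.

A fan makes such a pair of purchases with probability at most $2x$. It buys once from $z$ and once from $S$ with probability $2x^2/B$. In the remaining case it buys nothing from $A$. Its favorite is then uniform and independent of the recommendation, so it is found with probability at most $1/K$.

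Every recommendation other than a fan's favorite has utility at most $1/K$. Therefore
$$\Pi(\mathrm{ALG})\le\frac1K+\frac x2\left(\frac{2xB}K+\frac{2x^2}B+\frac1K\right)+o(1)\le\frac2K+o(1).$$
Since $\mathrm{OPT}\ge x/2\ge\frac14\sqrt{(B-1)/K}$, the limiting ratio is at most $8/\sqrt{K(B-1)}\le32/\sqrt{kR}$. ■

### 4.2 How many users do we need?

Now let $2-1/t<\gamma<2-1/(t+1)$. An item $y\notin\{u,v\}$ has *profile* $(i,j)$ if it has exactly $i$ edges to $u$ and $j$ edges to $v$. We use the convention $0^0=1$.

**Lemma 9** *With high probability no item has a profile with $i+j>t$, and for $i+j\le t$ the number of items of cluster $c$ with profile $(i,j)$ is*
$$(1+o(1))\,\frac{n(d/n)^{i+j}}{i!\,j!}\,w_c\,g_{ac}^{\,i}\,g_{bc}^{\,j}.$$
*Consequently, for any 1-local algorithm, $\sigma_{ab}$ is within $o(1)$ of a mixture of the laws proportional to*
$$w_c^{1-i-j}M_{ac}^{\,i}M_{bc}^{\,j},\qquad i+j\le t.\tag{3}$$

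**Proof:** Let $F_{ij}$ have one free vertex, in cluster $c$, with $i$ edges to $u$ and $j$ to $v$. Its scale is $\Theta(n^{1-(i+j)(2-\gamma)})$. The exponent is positive for $i+j\le t$ and negative for $i+j=t+1$. Markov's inequality excludes the larger profiles, and Lemma 4 estimates $X_{F_{ij}}$ for the others.

An item with profile exactly $(i,j)$ contributes $i!j!$ copies. All other items together contribute at most $X_{F_{i+1,j}}+X_{F_{i,j+1}}$, whose mean is $o(s(F_{ij}))$. This proves the count when $g_{ac}^ig_{bc}^j>0$. When that product is zero, there are no such items.

The model is invariant under permutations of items with the same profile. So given the view, $(a,b)$, and all these counts, an item's cluster is distributed in proportion to the counts for its profile. This gives (3). ■

The algorithm REPEAT uses the highest multiplicity available:

> Recommend a uniformly random item joined to $u$ by exactly $t$ edges.

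**Lemma 10** *If $R^{t+1}=k\beta^{t-1}$, then $\Pi(\mathrm{REPEAT})\ge V/(R+1)-o(1)$.*

**Proof:** By Lemma 9, the limiting law gives cluster $c$ weight $w_c^{1-t}P_{ac}^t$. Call $c$ *poor* if $P_{ac}<P_{aa}/R$. The poor clusters have total weight at most
$$k\,w_{\min}^{1-t}(P_{aa}/R)^t\le k\beta^{t-1}R^{-t}\,w_a^{1-t}P_{aa}^t=R\,w_a^{1-t}P_{aa}^t.$$
So conditional on choosing either $a$ or a poor cluster, the expected value of $P_{ac}$ is at least $P_{aa}/(R+1)$. Every other cluster has $P_{ac}\ge P_{aa}/R$. Average over $a$. ■

Run REPEAT or NEIGHBOR according to a fair coin. The limiting utility is at least
$$\frac12\left(\frac V{R+1}+\frac1k\right)\ge\sqrt{\frac V{k(R+1)}}\ge\frac{\mathrm{OPT}}{\sqrt{2kR}}.$$
The next lemma completes the proof of Theorem 1.

**Lemma 11** *In this range of $\gamma$, if $R\ge8$, then $\rho_1(k,\beta,\gamma)\le12/\sqrt{kR}$.*

**Proof:** Put $B=\lfloor\bar\beta\rfloor$ and $R_0=(kB^{t-1})^{1/(t+1)}$. Then $R_0\ge R/2\ge4$ and $B\le R_0\le\sqrt k$. Take $\lceil k/2\rceil$ large clusters and $\lfloor k/2\rfloor$ small ones, with sizes in the ratio $B:1$. Let
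$$\tau=\tfrac14\sqrt{R_0/k},\qquad\eta=(1-\tau)/k\ge3/(4k).$$
Each user has a uniformly random large favorite $z$, and $p_c=\eta+\tau\mathbf 1[c=z]$. For all $a,c$,
$$1\le\frac{M_{ac}}{\eta^2}\le1+\frac{4\tau}{k\eta}+\frac{2\tau^2}{k\eta^2}\le\frac73+\frac{2R_0}9\le R_0.$$

In (3), a large cluster therefore has at most $B(R_0/B)^t=k/R_0$ times the weight of any small cluster. There are at least $k/3$ small clusters. So $\sigma_{ab}(c)\le3/R_0+o(1)$ for every large $c$ and all $a,b$.

Generate each purchase by choosing $z$ with probability $\tau$, and a uniform cluster otherwise. With probability at most $2\tau$, some purchase uses the first option. In that case the algorithm finds $z$ with probability at most $3/R_0+o(1)$. Otherwise $(a,b)$ is independent of $z$, and it finds $z$ with probability at most $2/k$. Thus
$$\Pi(\mathrm{ALG})\le\frac1k+\frac{6\tau^2}{R_0}+\frac{2\tau}k+o(1)\le\frac2k+o(1).$$
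Since $\mathrm{OPT}\ge\tau$, the limiting ratio is at most $8/\sqrt{kR_0}\le12/\sqrt{kR}$. ■

### 4.3 A tighter analysis for fixed imbalance

**Proof of Theorem 2:** For $\beta=1$, Lemma 6 gives utility $V-o(1)$, so $\rho_1=\omega_k$.

For general $\beta$, write $\mathrm{OPT}=x_\tau$ and $\xi=\tau\sqrt{k-1}$. By Lemma 6 and (2), the limiting utility of PEAK is at least $\Gamma/k$, where $\Gamma=\max\{1,(1+\xi^2)/\beta\}$. The minimum of $\Gamma/\xi$ is $\kappa(\beta)$, attained at $\xi^2=\max\{1,\beta-1\}$. Hence
$$k\,\mathrm{OPT}\le1+\sqrt k\,\xi\le\Gamma\left(1+\sqrt k/\kappa(\beta)\right),$$
and $\rho_1\ge\kappa(\beta)/(\sqrt k+\kappa(\beta))$.

For the converse we refine Lemma 8, so that browsers and small clusters are both rare. By monotonicity in $\beta$ and continuity of $\kappa$, we may assume $\beta>1$ is rational. Put $\Lambda=\max\{2,\beta\}$ and fix integers $L,D\ge2$. In the rest of this proof the limit in $n$ is taken first, and asymptotic notation refers to $k\to\infty$.

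*The market.* Take groups $A_1,\ldots,A_L$ of $\lfloor k/L\rfloor-D$ large clusters each, and groups $S_1,\ldots,S_L$ of $D$ small clusters each. Sizes are in the ratio $\beta:1$. Any remaining clusters are small and never bought. Let $N=k-O(1)$ be the number of large clusters, and put $\epsilon=N^{-1/2}$.

With probability $1-\phi$ a user is a fan. A fan puts mass $\tau$ on a uniformly random large favorite, and spreads the rest evenly over all large clusters. For each $j$, with probability $\phi/L$ a user is a browser of type $j$. This user puts mass $\epsilon$ on each cluster of $S_j$, mass $\Lambda q$ on each cluster of $A_j$, and mass $q$ on each other large cluster. Normalization determines $q=\Theta(1/N)$, with $q\le1/N$.

*Choosing $\tau$ and $\phi$.* Let $a\in A_j$ and $c\in S_j$, and let $b$ be large and outside $A_j$. Then
$$\begin{aligned}N^2M_{aa}&=(1-\phi)(1+(N-1)\tau^2)+\phi\alpha_1,\\ N^2M_{ab}&=(1-\phi)(1-\tau^2)+\phi\alpha_2,\\ M_{bc}&=\phi q\epsilon/L,\qquad M_{ac}=\Lambda M_{bc}.\end{aligned}$$
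Here $\alpha_1,\alpha_2=O(1)$ do not depend on $\tau$, $\phi$, or the choice of $a,b$. We require
$$M_{aa}=\Lambda M_{ab},\qquad M_{ab}=\beta M_{bc}.\tag{4}$$
After multiplication by $N^2/(1-\phi)$, these are linear equations in
$$X=N\tau^2,\qquad Y=\frac{\beta N^2q\epsilon}{L}\cdot\frac{\phi}{1-\phi}.$$
Since $N^2q\epsilon=\Theta(\sqrt N)$, their coefficients converge to those of the nonsingular system $1+X=\Lambda$, $Y=1$. So for large $k$ there is an exact solution, with $N\tau^2\to\Lambda-1$ and $\phi=\Theta(N^{-1/2})$.

By (4), $M_{aa}=\beta M_{ac}$ and $M_{ba}=\beta M_{bc}$. Thus, whenever $a,b$ are large and in different groups, $a$ is tied with $D$ small clusters. By symmetry, so is $b$.

*The utility.* For distinct large $a,b$, direct expansion gives
$$N^3T_{abc}\le o(1)+\begin{cases}\Lambda&c\in\{a,b\},\\ 1&c\text{ any other large cluster},\\ \Lambda^{|\{a,b\}\cap A_j|}/\beta&c\in S_j.\end{cases}$$
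In the first two cases browsers contribute only $O(\phi)$. The last case uses $\phi q\epsilon/L\sim1/(\beta N^2)$ and $q\le1/N$.

If $a,b$ are in different groups, Lemma 7 shows that $\{a,b\}$ receives probability at most $2\beta/D$. Every other $c$ has $N^3T_{abc}\le\Lambda/\beta+o(1)$. At most $N^2/L$ pairs of distinct large clusters lie in a common group, and for them $N^3T_{abc}\le\Lambda^2+o(1)$.

All remaining pairs have $a=b$ or involve a small cluster. Their total probability is $O(1/N)$, and every utility in the market is $O(N^{-1/2})$. So (1) gives
$$N\,\Pi(\mathrm{ALG})\le\frac\Lambda\beta+\frac{2\beta\Lambda}D+\frac{\Lambda^2}L+o(1).$$
Meanwhile $\mathrm{OPT}\ge(1-\phi)\tau\sim\sqrt{(\Lambda-1)/N}$. Let $k\to\infty$, and then $L,D\to\infty$. We obtain
$$\limsup_{k\to\infty}\sqrt k\,\rho_1\le\frac{\Lambda}{\beta\sqrt{\Lambda-1}}=\kappa(\beta).\qquad■$$

## 5 Looking farther

Cycles appear in the view of radius $r$ when $d^{2r}$ reaches $n$. A typical edge at $u$, however, lies on a visible cycle only when $d^{2r-1}$ reaches $n$. We show that for $r\ge2$ and large $k$, the second condition determines what an algorithm can earn.

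### 5.1 When NEIGHBOR is optimal

Lemma 5 gives $\rho_r\ge\nu_k$. For the upper bounds in Theorem 3(ii) and (iii), we use the symmetric market $\mathcal S_\tau$. With $\lambda=\tau^2$, it has
$$g_{cc'}=1-\lambda+k\lambda\mathbf 1[c=c'].$$
Call an edge at $u$ or $v$ a *spoke*. A *component* is a connected component of the view after deleting $u,v$. An item outside the view counts as a component with no edges or spokes.

**Lemma 12** *Under the hypotheses of Theorem 3(ii), there is a constant $J=J(r,\gamma)$ such that the following holds with high probability. All degrees are at most $2d$. Every component is a tree with at most $J$ spokes, whose ends in the component are distinct and pairwise nonadjacent. Under the hypotheses of Theorem 3(iii), the same holds with $J=1$.*

**Proof:** The degree bound follows from Chernoff bounds. Take a breadth-first forest of the view, rooted at $u,v$, and call the other edges *collisions*. Consider a fixed shape consisting of $c$ collisions and the forest paths from their endpoints to the roots. If it has $f$ non-root vertices, its expected number of occurrences in $G$ is
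$$O\big(n^f(d/n)^{f+c}\big)=O\big(d^f(d/n)^c\big).$$
This bound also covers loops and parallel edges.

One collision needs $f\le2r-1$. So in case (iii), where $d^{2r}=o(n)$, with high probability there are no collisions.

In case (ii), $d^{2r-1}=O(n^{1-\delta})$ for some $\delta>0$ depending on $r,\gamma$. A collision with both ends at depth at most one has $f\le2$. Such collisions occur with probability $O(d^3/n)=o(1)$. This proves the assertion about the ends of spokes.

A *branch* is a vertex of depth one together with its descendants. The collisions define a multigraph on the branches. A connected subgraph with $j$ branches and $c$ collisions has a witness with $f\le j+(2r-3)c$. For fixed $j,c$, it therefore occurs with probability $O(d^{j-c}n^{-\delta c})$.

Put $J=\lceil1/\delta\rceil$. Taking $c=J$ and $j=J+1$ excludes components with more than $J$ branches. Taking $c=j\le J$ then excludes cycles, including loops and double edges. ■

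**Lemma 13** *Condition on $(a,b)$ and on a view satisfying Lemma 12, and let $U$ be a component. Up to a uniform factor $1+o(1)$, the law of $C$ on $U$ is proportional to*
$$\prod_{xy}\big(1-\lambda+k\lambda\mathbf 1[C(x)=C(y)]\big),\tag{5}$$
*where the product is over the edges and spokes of $U$.*

**Proof:** Let $I$ be the set of items within distance $r-1$ of $\{u,v\}$. Both $I$ and $U$ have size $O(d^{r-1})$, and the view has $O(d^r)$ items. Suppose it has $e$ edges. Given $C,u,v$, its probability is proportional to the product of $g$ over its edges, times $(1-\theta)^{m-e}$. Here
$$\theta=\frac{2|I|}n-\frac1{n^2}\sum_{x,y\in I}g_{C(x)C(y)}=o(1)$$
is the probability that a user's edge meets $I$. As $C$ varies, $m\theta$ varies by $O(m|I|^2/n^2)=O(d^{2r-1}/n)=o(1)$. So the last factor is constant up to $1+o(1)$.

Condition also on the clusters of all visible items outside $U$. Under the prior, each assignment to $U$ then has probability
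$$k^{-|U|}\big(1+O(d^r/n)\big)^{|U|}=(1+o(1))k^{-|U|}.$$
The only edge factors that depend on this assignment are those in (5). Apply Bayes' rule, and average over the additional conditioning. ■

**Proof of Theorem 3(iii):** Each component has at most one spoke. Under (5), an item copies its parent's cluster with probability $\lambda$, and otherwise takes a uniform cluster. An item at depth $j\ge1$ therefore has expected utility
$$\lambda^jh_{ab}+\frac{1-\lambda^j}k\le\lambda h_{ab}+\frac{1-\lambda}k.$$
An item outside the view has expected utility $1/k$. Averaging over $(a,b)$ bounds the limiting utility by $\lambda V+(1-\lambda)/k=x_{\tau^4}$. Choose $\tau$ to minimize $x_{\tau^4}/x_\tau$. ■

When a component has several spokes, it carries additional evidence about its items. The next lemma bounds the value of this evidence.

**Lemma 14** *Let $\lambda=(3k)^{-1/2}$, and let $U$ be a component as in Lemma 12. Under (5), every $y\in U$ satisfies*
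$$\Pr[C(y)\in\{a,b\}]\le\lambda+O(1/k),$$
*where the constant depends only on $J$.*

**Proof:** Expand each factor of (5) as $(1-\lambda)+\lambda\cdot k\mathbf 1[C(x)=C(y)]$. Call an edge *open* when the second term is chosen. This defines a joint law on open sets and cluster assignments. The open edges divide $U$ into connected *pieces*.

Average the weights over the $k^{|U|}$ assignments. The weight of an open set becomes its probability under independent percolation with parameter $\lambda$, multiplied by one factor for each piece. Since $U$ is a tree, this factor is $1$ for a piece with at most one open spoke. For a piece with $j\ge2$ open spokes, which we call *heavy*, it is either $0$ or $k^{j-1}$. Given the open set, a piece without open spokes has a uniform cluster. The total weight is at least $(1-\lambda)^J$, from closing all spokes.

We first bound the weight of open sets with a heavy piece. Specify the sets of open spokes of all heavy pieces. There are at most $(J+1)^J$ choices. For a set of $j\ge2$ spokes, the subtree connecting their ends must be open. These ends are distinct and nonadjacent, so the subtree has at least $j+1$ vertices. Counting the spokes, at least $2j$ specified edges must be open. These edge sets are disjoint for different pieces. Each choice thus has weight at most
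$$\prod_{\text{heavy pieces}}\lambda^{2j}k^{j-1}\le\frac1k.$$

Without heavy pieces, the weights are percolation probabilities. The item $y$ has one path through $U$ to the roots for each spoke, and at most one such path has length one. So the weight of open sets joining $y$ to a root is at most $\lambda+J\lambda^2$. Altogether,
$$\Pr[C(y)\in\{a,b\}]\le\frac{\lambda+J\lambda^2+(J+1)^J/k}{(1-\lambda)^J}+\frac2k=\lambda+O(1/k).\qquad■$$

**Proof of Theorem 3(ii):** Take $\tau=(3k)^{-1/4}$. Lemmas 12–14 apply to every item, and hence to the recommended one. Since $\mathbb E h_{ab}=V\le\lambda+1/k$,
$$\limsup_{n\to\infty}\Pi(\mathrm{ALG})\le\frac1k+\big(\lambda+O(1/k)\big)V\le\frac4{3k}+O(k^{-3/2}).$$
Dividing by $\mathrm{OPT}\ge\tau$ gives $4(3k)^{-3/4}(1+O(k^{-1/2}))$. By Lemma 5, this is at most $(1+O(k^{-1/2}))\nu_k$. ■

### 5.2 The TWIN algorithm

Finally, let $r\ge2$ and $\gamma>1+1/(2r-1)$. Call clusters $a,c$ *twins* if $p_a/w_a=p_c/w_c$ almost surely. We will find a neighbor of $u$ whose cluster is a twin of $a$.

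Put $\ell=2r-2$, and choose an integer $L\ge2$ such that
$$(\gamma-1)(\ell+1-1/L)>1.\tag{6}$$
For items $y,y'$, not necessarily distinct, define a pattern $F(y,y')$ with roots $u,y,y'$. It consists of a path of length $L\ell$ from $y$ to $y'$ with free interior vertices, together with edges joining $u$ to the vertices at positions $\ell,2\ell,\ldots,(L-1)\ell$.

Let $\widehat H(y,y')$ be its number of copies, summed over cluster assignments and divided by its scale. Suppose each of $y,y'$ is $u$ or a neighbor of $u$. Then in any copy the vertices at multiples of $\ell$ have depth at most one, and every edge has an endpoint within distance $r-2$ of one of them. So $\widehat H(y,y')$ can be computed from the view.

The algorithm TWIN is the following:

> Accept a non-loop edge $\{u,y\}$ if
> $$\widehat H(u,u)-2\widehat H(u,y)+\widehat H(y,y)\le1/\log n.$$
> Choose an accepted edge uniformly at random, and recommend its endpoint $y$.

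For fixed $r$ and $\gamma$ it runs in polynomial time. To analyze it, define the $k\times k$ matrices
$$W=\operatorname{diag}(w_c),\quad W_a=\operatorname{diag}(w_cg_{ac}),\quad Q=g(Wg)^{\ell-1},\quad H=Q(W_aQ)^{L-1}.$$

**Lemma 15** *For fixed $y,y'$, with high probability $\widehat H(y,y')$ is within $n^{-\Omega(1)}$ of $H_{C(y)C(y')}$.*

**Proof:** Summing the products in Lemma 4 over cluster assignments gives $H_{C(y)C(y')}$. It remains to check the scales.

A subpattern splits into connected intervals of free vertices, and its scale is the product of theirs. Consider an interval with $e\ge1$ edges, $j$ of which go to roots. It has $e-j+1$ free vertices, so its scale is $d^en^{1-j}$. This is at least $d$ if $j\le1$.

Let $j\ge2$. Edges to roots occur at positions $1,\ell,2\ell,\ldots,(L-1)\ell,L\ell-1$. Unless both extreme ones are used,
$$e\ge(j-1)\ell-1+j=(j-1)(\ell+1).$$
If both are used, then $e=L\ell-2+j$ and $j\le L+1$, so $e\ge(j-1)(\ell+1-1/L)$. In either case (6) shows that the scale is $n^{\Omega(1)}$. ■

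**Lemma 16** *If $g_{ac}>0$, then $H_{aa}-2H_{ac}+H_{cc}\ge0$, with equality exactly when $a,c$ are twins.*

**Proof:** Let $B$ be positive semidefinite and let $D$ be diagonal and nonnegative. Then $B(DB)^j=B^{1/2}(B^{1/2}DB^{1/2})^jB^{1/2}$ is positive semidefinite. If $\xi=D^{1/2}\zeta$, then
$$\xi^{\mathsf T}B(DB)^j\xi=\zeta^{\mathsf T}(D^{1/2}BD^{1/2})^{j+1}\zeta.$$
This vanishes exactly when $\xi^{\mathsf T}B\xi$ does.

Let $\xi$ be the difference of the coordinate vectors of $a$ and $c$. Since $g_{aa},g_{ac}>0$, it lies in the range of $W_a^{1/2}$. Apply the observation to $(Q,W_a)$ and to $(g,W)$. It follows that $\xi^{\mathsf T}H\xi\ge0$, with equality exactly when
$$\xi^{\mathsf T}g\xi=\mathbb E(p_a/w_a-p_c/w_c)^2=0.\qquad■$$

**Proof of Theorem 3(i):** Condition on a particular user having bought $\{u,y\}$. That user belongs to no copy of $F(u,y)$ or $F(y,y)$, because these patterns have no edge between roots. The other users remain independent, so Lemma 15 still applies to both counts. Thus the expected number of edges at $u$ with an inaccurate estimate is $o(d)$. The estimate $\widehat H(u,u)$ is also accurate with high probability.

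The positive values in Lemma 16 are constants of the market. Hence, with high probability and apart from $o(d)$ edges, TWIN accepts exactly the edges from $u$ to twins of $a$. For each such cluster $c$ there are $d(w_cg_{aa}+o(1))$ of these edges.

So if $\mathcal T$ is the class of twins of $a$, the algorithm chooses $c\in\mathcal T$ with probability $w_c/w(\mathcal T)+o(1)$, where $w(\mathcal T)=\sum_{c\in\mathcal T}w_c$. Twins satisfy $M_{ac}w_c=M_{cc}w_a$. Therefore
$$\lim_{n\to\infty}\Pi(\mathrm{TWIN})=\sum_{\mathcal T}\sum_{a,c\in\mathcal T}\frac{M_{ac}w_c}{w(\mathcal T)}=\sum_cM_{cc}=V\ge\omega_k\mathrm{OPT}.$$
Together with $\rho_r\le\omega_k$, this proves the claim. ■

## 6 Conclusions

With two purchases per user, we have found two obstacles to local recommendation. Incident edges can confuse a valuable large cluster with many small ones, and more users do not remove this confusion. A larger radius does remove it, but for large $k$ it helps only when a typical edge at the user's item lies on many visible cycles.

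Several questions remain. We do not know the leading constants in Theorem 1 for $t\ge2$, or the behavior at the breakpoints. The hard markets for $\gamma>2$ use exact ties, and it would be useful to quantify how many users are needed to resolve approximate ones. It is also open how the thresholds change with longer purchase histories.

## References

[1] E. Abbe and C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *Proc. IEEE Symposium on Foundations of Computer Science*, 2015.

[2] K. Barman and O. Dabeer. Local popularity based collaborative filters. arXiv:1001.3199, 2010.

[3] C. Borgs, J.T. Chayes, D. Shah and C.L. Yu. Iterative collaborative filtering for sparse matrix estimation. arXiv:1712.00710, 2017.

[4] C.M. Fortuin and P.W. Kasteleyn. On the random-cluster model I. *Physica*, 57:536–564, 1972.

[5] V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *Proc. RANDOM*, 2014. arXiv:1404.6325.

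[6] J. Kleinberg and M. Sandler. Convergent algorithms for collaborative filtering. *Proc. ACM Conference on Electronic Commerce*, 2003.

[7] J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. *Proc. ACM Symposium on Theory of Computing*, 2004.

[8] R. Kumar, P. Raghavan, S. Rajagopalan and A. Tomkins. Recommendation systems: A probabilistic analysis. *Journal of Computer and System Sciences*, 63(1):42–61, 2001.

[9] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162:431–461, 2015.

[10] J. Spencer. Counting extensions. *Journal of Combinatorial Theory, Series A*, 55:247–255, 1990.
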